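# Dynamic MEV Sharing with Strategic Participants: A Folk Theorem on Chaotic Attractors

Claude

*Autonomous unpublished manuscript*

## Abstract

Braga et al. propose to divide Maximal Extractable Value (MEV) between users and block producers through an extraction rate that is updated in the style of EIP-1559. They show that the market can stay near its target even when the rate is chaotic, and they leave strategic behaviour open. We study their mechanism as a game with $n$ participants per side. Tolerances are redrawn in every block, and only participation counts are public. A fixed fraction of the participants look $H$ blocks ahead, where $H\to\infty$ and $H=o(\sqrt n)$, and the rest are price takers.

If the dynamics converge to a stable fixed point or cycle, all Nash equilibria have the same limiting outcome. On a chaotic attractor that satisfies a full-dimensionality condition, we determine the limit set of equilibrium outcomes exactly, for typical initial rates. It consists of the mixtures $(1-\rho)\mu+\rho\nu$. Here $\mu$ is the natural invariant measure, $\nu$ is an arbitrary invariant measure on the attractor, and $\rho=\lim n^{-1/(2\chi H)}$, where $\chi$ is the Lyapunov exponent. A horizon logarithmic in $n$ is therefore enough to change the division of MEV, although every participant behaves almost exactly like a price taker. Randomised rounding of the rate restores asymptotic uniqueness for $H=o(n^{1/4})$.

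## 1 Introduction

Users generate MEV and block producers extract it, and a blockchain needs both groups to take part. Braga, Chionas, Krysta, Leonardos, Piliouras and Ventre [7] let the protocol choose the producers' share $\lambda$, raising it when producers are scarce and lowering it when users are scarce. Depending on the market and on the intensity of the updates, the rate may converge, cycle or be chaotic. Their bounds on the deviation from the target cover the chaotic case too. Leonardos et al. [15] likewise find that EIP-1559 performs well on average under chaos, and Bielawski et al. [4] study chaotic game dynamics through their natural invariant measures.

The analysis in [7] assumes *price taking*: a participant joins whenever the current rate is tolerable. Its authors point out that either side could abstain in order to move future rates, and they leave this question open. For EIP-1559, profitable manipulation is known for a miner with a substantial market share [3].

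For small participants there is a classical defence of price taking. One person's action is hidden in the noise of the aggregate, so it can hardly be rewarded or punished [2, 11, 20]. Pai, Roth and Ullman [18] make this quantitative. Sugaya and Wolitzky [21] show that, under individual noise, cooperation is impossible when the monitoring information per player is small relative to the discount rate. These results suggest that strategic behaviour is irrelevant until the horizon is polynomial in the population. We show that under chaos this remains true of individual behaviour but fails for the outcome.

**Our Approach: the extraction rate as the state of a large game.** We keep the update rule of [7] and feed it the realised participation of $n$ users and $n$ producers. Any fixed fraction $\alpha\in(0,1)$ of them are long-lived, with discount factor $1-1/H$. The *outcome* of an equilibrium is the discounted distribution of the extraction rate. We let $n,H\to\infty$ with $H=o(\sqrt n)$. In this range the classical argument applies, and everybody is nearly a price taker in every equilibrium.

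**Our Results.**

1. If the dynamics of [7] converge to a stable fixed point or cycle, every Nash outcome converges to their prediction (Theorem 1). This holds even if the update map is Li–Yorke chaotic elsewhere.
2. Consider a non-degenerate chaotic attractor (Definitions 2 and 3) with natural measure $\mu$ and Lyapunov exponent $\chi$. Start from a $\mu$-typical rate, and let $(\ln n)/H\to\theta$. The set of equilibrium outcomes converges to
$$\{(1-\rho)\mu+\rho\nu:\ \nu\text{ invariant on the attractor}\},\qquad \rho=e^{-\theta/(2\chi)}.$$
This is Theorem 2, our main result. The upper bound covers all Nash equilibria, and the lower bound uses exact perfect public equilibria. The outcome is unique for $H\ll\ln n$, while every invariant measure on the attractor occurs for $H\gg\ln n$.
3. Without rationing, such attractors exist for every update intensity and every target. In an explicit market with uniform tolerances and $\ln n\ll H\ll\sqrt n$, the average extraction rate in equilibrium can be anything from 40% to 60% (Section 4).
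4. Rounding the rate at random to a grid of vanishing mesh makes the outcome asymptotically unique near any attractor, for $H=o(n^{1/4})$ (Theorem 3).

**Technical overview and related work.** A shift of order $n^{-1/2}$ in participation is as small as the sampling noise. It can be induced by moving continuation payoffs by about one block's worth. A chaotic map magnifies the shift to order one in about $(\ln n)/(2\chi)$ blocks, and $\rho$ is the discount over this delay. The rewards for today's shifts must themselves be paid by steering later rates. The main task is to close this loop exactly, without money and with a delay comparable to the horizon.

Steering a chaotic system by small perturbations is due to Ott, Grebogi and Yorke [17], and prescribing its itinerary to Hayes, Grebogi and Ott [12]. In our setting nobody is in control, so the perturbations must be best responses. We use self-generation [1], the tangent transfers of Fudenberg, Levine and Maskin [10], and an approachability step [5]. A halving argument (Lemma 4) keeps the steering delay logarithmic without assuming uniform expansion.

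The closest results on large dynamic games concern diffusions. Lacker [13] proves that closed-loop equilibria converge to weak mean-field equilibria on a fixed horizon. Cardaliaguet and Rainer [8] obtain other limits, using approximate equilibria, undiscounted payoffs and observation of each player's state. Our game has anonymous monitoring and a horizon that can be as short as $\ln n$.

**Outline.** Section 2 defines the game and Section 3 characterises its outcomes. Section 4 treats payoffs and examples, and Section 5 analyses rounding. Sections 6 and 7 discuss scope and open problems. Three auxiliary lemmas are proved in the appendix.

## 2 Model

Users' and producers' tolerances have continuous distribution functions $F$ and $G$ on $[0,1]$. On $(0,1)$ both are $C^2$ with positive densities. Write $\bar F=1-F$. Given an intensity $\eta>0$ and a target $w>0$, the update map of [7] is
$$h(\lambda)=\lambda+\eta\lambda(1-\lambda)\Delta(\lambda),\qquad \Delta=\bar F-wG,$$
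clipped to $[0,1]$. The unique zero of $\Delta$ is denoted by $\lambda^*$. As in the analysis of [7], MEV per block is constant.

The game has $n$ users (side 1) and $n$ producers (side 2).

- *Tolerances.* In block $t$, each user privately draws $v\sim F$ and each producer draws $c\sim G$, independently across players and blocks. A player's *margin* is $v-\lambda_t$ or $\lambda_t-c$, respectively.
- *Players.* On each side, $n_0=\lfloor\alpha n\rfloor$ players are long-lived and *strategic*. The others are price takers, who participate exactly when their margin is positive. All players decide simultaneously.
- *Updates.* The participation counts $N=(N_1,N_2)$ are published, and
$$\lambda_{t+1}=\lambda_t+\eta\lambda_t(1-\lambda_t)\frac{N_1-wN_2}{n},\tag{1}$$
clipped to $[0,1]$.
- *Payoffs.* Abstaining pays zero. A participant on side $a$ receives her margin times a service probability $r_a(N/n)$. The functions $r_a:[0,1]^2\to[0,1]$ are continuous and positive on $(0,1)^2$. Strategic players give block $t$ the weight $(1-\delta)\delta^t$, where $\delta=1-1/H$.

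Two examples are *no rationing*, $r_a\equiv1$, and *proportional rationing*, $r_1(x,y)=\min\{1,wy/x\}$ and $r_2(x,y)=\min\{1,x/(wy)\}$. In a large price-taking market, the expected payoffs at rate $\lambda$ are $\Phi=(\Phi_1,\Phi_2)$, where
$$\Phi_1(\lambda)=r_1(\bar F(\lambda),G(\lambda))\int_\lambda^1\bar F,\qquad \Phi_2(\lambda)=r_2(\bar F(\lambda),G(\lambda))\int_0^\lambda G.$$

Strategies in a Nash equilibrium may depend on private histories. In a *perfect public equilibrium* (PPE), they depend only on the public history and the current margin, and they form an equilibrium after every public history. A player uses *cutoff* $s$ if she participates when her margin is at least $s$. Price taking is cutoff zero.

The *outcome* of a strategy profile is the probability measure
$$\Pi(\cdot)=\sum_{t\ge0}(1-\delta)\delta^t\Pr(\lambda_t\in\cdot).$$
We compare measures in the Wasserstein-1 distance. Throughout, the market and $\lambda_0$ are fixed, and
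$$n\to\infty,\qquad H\to\infty,\qquad H=o(\sqrt n).\tag{2}$$

## 3 Evolution of the Extraction Rate in Equilibrium

### 3.1 Stable markets

**Definition 1 (Attractor).** A nonempty compact set $K\subset(0,1)$ with $h(K)=K$ is an *attractor* if it has arbitrarily small open neighbourhoods $U$ with $h(\bar U)\subset U$. We write $\mathcal M(K)$ for the set of $h$-invariant probability measures on $K$.

A *$\beta$-pseudo-orbit* is a sequence with $|\lambda_{t+1}-h(\lambda_t)|\le\beta$. Suppose the orbit of $\lambda_0$ converges to $K$, and take $U$ as in the definition. For small $\beta$, every $\beta$-pseudo-orbit from $\lambda_0$ enters $U$ by a fixed time and never leaves. In particular, all these pseudo-orbits lie in one compact interval $Q\subset(0,1)$.

The first lemma adapts the usual anti-folk argument, in the form given in [18].

**Lemma 1 (Near price taking).** *Suppose the orbit of $\lambda_0$ converges to an attractor. Uniformly over Nash equilibria, with probability $1-o(1)$ the sequence $(\lambda_t)_{t\le H^2}$ is an $O(H/\sqrt n)$-pseudo-orbit. Each strategic player on side $a$ earns $\int\Phi_a\,d\Pi+o(1)$.*

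*Proof.* Suppose $\lambda_t\in Q$. The price takers keep $N/n$ in a compact subset of $(0,1)^2$ with probability $1-o(1)$. Hence a participant's expected service probability is at least some $r_0>0$, whatever the strategic players do.

Consider a player whose strategy prescribes the opposite of price taking at margin $y$. Let her switch this action and afterwards continue as if she had not. Her immediate gain is at least $r_0|y|/H$.

To bound her loss, condition on the past and on all strategic players' current draws and prescribed actions. The number of participating price takers on her side is binomial with variance of order $n$. Its total variation distance from its shift by one equals its largest point mass, which is $O(n^{-1/2})$. The published counts, and hence all later play, can therefore be coupled except with probability $O(n^{-1/2})$. It follows that in equilibrium, almost surely, every player with $|y|>CH/\sqrt n$ acts as a price taker, for a suitable constant $C$.

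Each count thus lies between two binomial variables whose means are within $O(H\sqrt n)$ of the price-taking mean. By Hoeffding's inequality,
$$N/n=(\bar F(\lambda_t),G(\lambda_t))+O(H/\sqrt n),\tag{3}$$
except with conditional probability at most $4e^{-2H^2}$. Induction and a union bound over $H^2$ blocks give the first claim.

When (3) holds, a player's payoff is $r_a(\bar F(\lambda_t),G(\lambda_t))\max\{y,0\}+o(1)$. Blocks after $H^2$ have total weight $o(1)$, so the second claim follows. ∎

**Theorem 1 (Stable markets).** *Assume (2), and suppose the orbit of $\lambda_0$ converges to an attractor $K$. Every limit point of Nash outcomes lies in $\mathcal M(K)$. In particular, if $K$ is a fixed point or cycle with multiplier of modulus less than one, all Nash outcomes converge to the uniform distribution on $K$.*

*Proof.* For later use, we prove the claim for the tail outcome
$$\Pi^{t_0}(\cdot)=\sum_{t\ge t_0}(1-\delta)\delta^{t-t_0}\Pr(\lambda_t\in\cdot),$$
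where $t_0=t_0(n)\le H^2/2$. For Lipschitz $\varphi$, Lemma 1 gives
$$\int(\varphi\circ h-\varphi)\,d\Pi^{t_0}=\mathbb E\sum_{t\ge t_0}(1-\delta)\delta^{t-t_0}\big(\varphi(\lambda_{t+1})-\varphi(\lambda_t)\big)+o(1).$$
Summation by parts bounds the sum by $O(1/H)$, so every limit point is invariant. The mass outside each trapping neighbourhood $U$ is $o(1)$, so every limit point is supported on $K$. ∎

### 3.2 Chaotic markets

Li–Yorke chaos can be confined to a null set of initial rates. We use the stronger notion that is visible from a positive measure of them.

**Definition 2 (Chaotic attractor).** A pair $(K,\mu)$ is a *chaotic attractor* if:

1. $K$ is an attractor, is a finite union of intervals of positive length, and contains finitely many zeros of $h'$;
2. $\mu$ is an ergodic, absolutely continuous invariant probability measure with support $K$;
3. the Lyapunov exponent $\chi=\int\ln|h'|\,d\mu$ is positive.

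For $\mu$-almost every initial rate, the dynamics of [7] have long-run distribution $\mu$.

**Definition 3 (Non-degeneracy).** The attractor $K$ is *non-degenerate* if the payoff vectors $\int\Phi\,d\nu$, for $\nu\in\mathcal M(K)$, do not all lie on one line.

This is the analogue of the full-dimensionality condition in folk theorems [10].

**Theorem 2 (Chaotic markets).** *Let $(K,\mu)$ be a non-degenerate chaotic attractor. The following holds for $\mu$-almost every $\lambda_0$. Assume (2) and $(\ln n)/H\to\theta\in[0,\infty]$, and put $\rho=e^{-\theta/(2\chi)}$. Then the set of Nash outcomes and the set of PPE outcomes both converge, in Hausdorff distance, to*
$$(1-\rho)\mu+\rho\,\mathcal M(K).$$

The proof occupies the rest of this section. We first study how the rate can be steered, and then make the steering an equilibrium.

Since $\mu$ is ergodic with full support, $h|_K$ is transitive and permutes the components of $K$ cyclically. A transitive interval map is either mixing, or exchanges two subintervals on which its square is mixing. A mixing piecewise monotone interval map is locally eventually onto [19, Chapter 2]. Hence there are a closed interval $I\subset K$ and $d\ge1$ with $h^d(I)=I$ and $K=\bigcup_{i<d}h^i(I)$, such that for each $s>0$ some $T(s)\ge1$ satisfies
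$$h^{dT(s)}(A)=I\quad\text{for all intervals }A\subset I\text{ with }|A|\ge s.\tag{4}$$

The next two lemmas use standard tools of one-dimensional dynamics and are proved in the appendix.

**Lemma 2 (Predictability time).** *Let $T_\beta=\ln(1/\beta)/\chi$. For $\mu$-almost every $\lambda_0$ and every $\varepsilon\in(0,1)$, the following hold as $\beta\to0$.*

*(a) All $\beta$-pseudo-orbits from $\lambda_0$ stay within $o(1)$ of $h^t(\lambda_0)$ for $t\le(1-\varepsilon)T_\beta$.*

*(b) There is an integer $\tau$ with $|\tau-T_\beta|\le\varepsilon T_\beta$ and $h^\tau([\lambda_0-\beta,\lambda_0+\beta])\supset I$.*

**Lemma 3 (Windows).** *Let $\nu_1,\nu_2,\nu_3\in\mathcal M(K)$ and $\varepsilon>0$. There are an integer $\ell$ and closed intervals $J_{i,b}\subset I$, for $i\in\{1,2,3\}$ and $b\in\{0,1\}$, such that $J_{i,0}\cap J_{i,1}=\emptyset$ and $h^\ell(J_{i,b})=I$. For every $x\in J_{i,b}$, the empirical distribution of $x,h(x),\dots,h^{\ell-1}(x)$ is within $\varepsilon$ of $\nu_i$.*

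A stretch of $\ell$ blocks that starts in $J_{i,0}\cup J_{i,1}$ is a *window of type $i$*. Having two intervals for each type lets us choose the type of a distant window while barely moving the present rate.

**Lemma 4 (Online steering).** *Suppose types $i_0,i_1,\dots$ are revealed one at a time. On seeing $i_k$, one can choose closed intervals $C_{j,k}$, for $0\le j\le k$, such that $C_{k,k}\in\{J_{i_k,0},J_{i_k,1}\}$ and, for $j<k$,*
$$C_{j,k}\subset C_{j,k-1},\qquad h^\ell(C_{j,k})=C_{j+1,k},\qquad |C_{j,k}|\le2(2/3)^{k-j}.$$

*Proof.* If the continuous image of a closed interval contains a closed interval, then some closed subinterval maps exactly onto it. For each $b$, set $C^b_{k,k}=J_{i_k,b}$. Working backwards, choose $C^b_{j,k}\subset C_{j,k-1}$ that $h^\ell$ maps onto $C^b_{j+1,k}$.

The intervals $C^0_{j,k}$ and $C^1_{j,k}$ are disjoint, because their forward images are. Their lengths therefore sum to at most $|C_{j,k-1}|$. Define
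$$\Psi_k=\sum_{j\le k}(3/2)^{k-j}|C_{j,k}|,\qquad \Psi_{-1}=0.$$
The two candidate values of $\Psi_k$ sum to at most $\frac32\Psi_{k-1}+1$. Choosing the smaller gives $\Psi_k\le\frac34\Psi_{k-1}+\frac12$. Hence $\Psi_k\le2$ for all $k$. ∎

### 3.3 Incentives to steer

After an unusually large fluctuation of the counts, play will revert to an arbitrary equilibrium. Its existence is proved in the appendix.

**Lemma 5 (Existence).** *For all $n$, $H$ and initial rates $\lambda$, there is a PPE in which the strategic players on each side use a common cutoff after every public history.*

Fix one such equilibrium for each $\lambda$. Let $e(\lambda)\in[-1,1]^2$ be its payoff vector.

**Lemma 6 (One block).** *Fix $B>0$ and a compact set $Q\subset(0,1)$ with $h(Q)\subset(0,1)$. Let $n$ be large. Take a rate $\lambda\in Q$, a promised payoff $x\in\mathbb R^2$ with $|x|\le3$, a unit vector $u$, and a target $z$ with $|z-h(\lambda)|\le B\ln H/\sqrt n$.*

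*There are cutoffs $s_1,s_2=O(\ln H/\sqrt n)$, a set of good counts, and continuation payoffs $W(N)\in\mathbb R^2$ with the following properties, where $\lambda'$ denotes the next rate.*

*(i) If side $a$ receives $(1-\delta)$ times its current payoff plus $\delta W_a(N)$, the cutoffs are best responses and the expected payoff vector is exactly $x$.*

*(ii) Bad counts have probability at most $H^{-3}$, and on them $W=e(\lambda')$.*

*(iii) On good counts, $|\lambda'-z|\le\eta(1+w)\ln H/\sqrt n$ and*
$$W=\frac{x-(1-\delta)\Phi(\lambda)}{\delta}+O\!\Big(\frac{\ln^2H}{H}\Big)\,u+o(1/H).$$

*The coefficient of $u$ is a scalar, and all estimates are uniform in $\lambda,x,u,z$.*

*Proof.* Choose a side $a$ with $|u_a|\ge1/\sqrt2$, and call the other side $a'$. Choose $s_a$ so that, when $s_{a'}=0$, the right side of (1) has mean $z$. The densities are bounded below near $Q$, so this is possible with $s_a=O(\ln H/\sqrt n)$.

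Let $\bar N$ be the resulting mean counts. Call $N$ *good* if both coordinates are within $\sqrt n\ln H$ of $\bar N$. This gives the bound on $|\lambda'-z|$.

Put $Z=(N_a-\bar N_a)/\sqrt n$. We look for $W$ of the form
$$W=\bar x+bZu+R,\qquad R=\mathbf 1_{\{N\text{ bad}\}}\big(e(\lambda')-\bar x-bZu\big).$$
The unknowns $(\bar x,b,s_{a'})$ range over the compact convex set
$$|\bar x|\le4,\qquad |b|\le1,\qquad |s_{a'}|\le n^{-1/2}.$$
On this set, $\mathbb EZ=0$ and $\mathbb EZ^4=O(1)$, and the mean counts are within $O(\sqrt n)$ of $\bar N$. Hoeffding's inequality bounds the probability of bad counts by $4e^{-2(\ln H-O(1))^2}$. This proves (ii). By Cauchy–Schwarz it also gives $\|R\|_{L^2}=O(H^{-3})$.

For a function $\psi$ of the counts, let $D_j[\psi]$ be the change in $\mathbb E\psi$ when one strategic player on side $j$ participates instead of abstaining. Suppose such players participate with probability $q_j$, which is bounded away from 0 and 1. The covariance of $\psi$ with the number of them who participate is $n_0q_j(1-q_j)D_j[\psi]$. Therefore
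$$|D_j[\psi]|\le\frac{\|\psi\|_{L^2}}{\sqrt{n_0q_j(1-q_j)}}.\tag{5}$$
Also $D_a[Z]=n^{-1/2}$ and $D_{a'}[Z]=0$.

Let $\bar r_j$ be a participant's expected service probability, which is bounded away from zero. Let $\phi$ be the vector of expected current payoffs, so that $\phi=\Phi(\lambda)+o(1)$. The gain from participating at margin $y$ is $(1-\delta)\bar r_jy+\delta D_j[W_j]$. It increases in $y$, so the cutoff $s_j$ is optimal if the gain vanishes at $y=s_j$. Thus (i) follows from the equations
$$\bar x=\frac{x-(1-\delta)\phi}{\delta}-\mathbb ER,$$
$$b=-\frac{\sqrt n}{u_a}\Big(\frac{\bar r_as_a}{H-1}+D_a[R_a]\Big),\qquad s_{a'}=-\frac{H-1}{\bar r_{a'}}D_{a'}[R_{a'}].$$

The good set is fixed, so the right sides are continuous in the unknowns. By (5), their sizes are at most $3+o(1)$, $O(\ln H/H)$ and $O(H^{-2}n^{-1/2})$, respectively. Brouwer's theorem gives a solution. On good counts we have $R=0$ and $|Z|\le\ln H$, which proves (iii). ∎

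### 3.4 Proof of Theorem 2

Take $\lambda_0\in K$ that satisfies Lemma 2 and whose orbit has long-run distribution $\mu$. Put $t_n=(\ln n)/(2\chi)$, so that $\delta^{t_n}\to\rho$. For continuous $\varphi$, summation by parts gives, uniformly in $T$,
$$\sum_{t<T}(1-\delta)\delta^t\varphi(h^t(\lambda_0))=(1-\delta^T)\int\varphi\,d\mu+o(1).\tag{6}$$

**No other outcome occurs.** For $\theta=0$ this is Theorem 1. If $\theta>0$, then $H=O(\ln n)$, so the pseudo-orbit in Lemma 1 has error $n^{-1/2+o(1)}$. Fix $\varepsilon\in(0,1)$, and let
$$t_0=\big\lfloor\min\{(1-\varepsilon)t_n,\ H^2/2\}\big\rfloor.$$
Then $\delta^{t_0}\to\rho^{1-\varepsilon}$. By Lemma 2(a) and (6), the blocks before $t_0$ contribute $(1-\delta^{t_0})\mu+o(1)$ to the outcome. The rest contribute $\delta^{t_0}\Pi^{t_0}$.

By the proof of Theorem 1, every limit point of Nash outcomes lies in $(1-\rho^{1-\varepsilon})\mu+\rho^{1-\varepsilon}\mathcal M(K)$. Now let $\varepsilon\to0$.

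**Every such outcome occurs.** If $\theta=\infty$, the limit set is $\{\mu\}$ and Lemma 5 suffices. Assume $\theta<\infty$, so that $\ln n=O(H)$. Fix $\nu\in\mathcal M(K)$ and $\varepsilon\in(0,1)$. Constants below may depend on $\nu$ and $\varepsilon$, but not on $n$ or on the history.

*Step 1: three types.* By non-degeneracy, some three invariant measures have non-collinear payoff vectors. Mix each of them, with weight $\varepsilon$, into $\nu$. This gives measures $\nu_1,\nu_2,\nu_3$ within $\varepsilon$ of $\nu$ whose payoff vectors $p_i=\int\Phi\,d\nu_i$ are not collinear. Let $\bar p$ be their centroid. There is $\kappa>0$ with
$$\max_i\langle\xi,p_i-\bar p\rangle\ge\kappa|\xi|\qquad\text{for all }\xi\in\mathbb R^2.\tag{7}$$
Apply Lemma 3 so accurately that every window of type $i$ has empirical distribution within $\varepsilon$ of $\nu_i$ and average payoff within $\kappa/4$ of $p_i$.

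*Step 2: the target path.* Take $\tau$ from Lemma 2(b) with $\beta=n^{-1/2}$. Window $j\ge0$ consists of the $\ell$ blocks that start at $\tau+j\ell$. Put
$$\Lambda=\lceil2\ln n\rceil,\qquad \Lambda_0=\lceil\ln H\rceil\le\Lambda.$$
At time zero, give windows $0,\dots,\Lambda+1$ arbitrary types. At the start of window $j\ge1$, window $j+\Lambda+1$ receives a type by the rule in Step 4. Feed these types to Lemma 4.

In window $j$, let the target $z_t$ follow the orbit of the left endpoint of $C_{j,j+\Lambda}$. This point is known a full window in advance. Before time $\tau$, let $z_t$ be an orbit that starts within $n^{-1/2}$ of $\lambda_0$ and arrives at $z_\tau\in I$.

The target jumps only between windows. The jump into window $j$ is at most
$$|C_{j,j+\Lambda-1}|\le2(2/3)^{\Lambda-1}\le n^{-1/2}.$$
Hence $(z_t)$ is an $n^{-1/2}$-pseudo-orbit, however the types are chosen.

*Step 3: the strategies.* We maintain a promised payoff $x_t\in\mathbb R^2$. We also maintain a *booked payoff* $\hat\Phi_{t'}\in[0,1]^2$ for every block $t'\ge t$. For $t'<\tau$ it is $\Phi(z_{t'})$. For a block in window $j$ it is:

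- $\bar p$, until window $j$ has a type;
- then $p_{i_j}$, until window $j+\Lambda_0$ has a type;
- then $\tilde p_j$, the average of $\Phi$ over the window that starts at the left endpoint of $C_{j,j+\Lambda_0}$.

We have $|\tilde p_j-p_{i_j}|\le\kappa/4$. Since $|C_{j,j+\Lambda_0}|\to0$ uniformly in $j$,
$$\sum_{t\in\text{window }j}\big(\Phi(z_t)-\tilde p_j\big)=o(1).\tag{8}$$
Define the *balance* as the part of the promise that is not yet booked:
$$\xi_t=x_t-(1-\delta)\sum_{t'\ge t}\delta^{t'-t}\hat\Phi_{t'}.$$
Choose $x_0$ so that $\xi_0=0$.

In block $t$, play the cutoffs of Lemma 6 for the promise $x_t$, the target $z_{t+1}$ and a unit vector $u_t\perp\xi_t$. After good counts, set $x_{t+1}=W(N)$. After bad counts, switch permanently to the equilibrium of Lemma 5.

We check that Lemma 6 applies. Let $Q$ be the closure of a small trapping neighbourhood of $K$, let $L$ be a Lipschitz constant of $h$ on $Q$, and put $C_0=1+\eta(1+w)$. Along good histories, induction gives
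$$|\lambda_t-z_t|\le C_0\frac{\ln H}{\sqrt n},\qquad |z_{t+1}-h(\lambda_t)|\le(1+LC_0)\frac{\ln H}{\sqrt n}.$$
The targets lie in a fixed compact subset of the interior of $Q$, so $\lambda_t\in Q$. We may take $B=1+LC_0$. It remains to show $|\xi_t|\le1$, which implies $|x_t|\le3$.

*Step 4: the balance stays bounded.* Suppose $|\xi_t|\le1$. Before any change in the bookings, Lemma 6(iii) gives
$$\xi_{t+1}=\frac{\xi_t-(1-\delta)(\Phi(z_t)-\hat\Phi_t)}{\delta}+O\!\Big(\frac{\ln^2H}{H}\Big)u_t+o(1/H).$$
Because $u_t\perp\xi_t$,
$$|\xi_{t+1}|^2=\delta^{-2}|\xi_t|^2-\frac2H\big\langle\xi_t,\Phi(z_t)-\hat\Phi_t\big\rangle+o(1/H).\tag{9}$$
Before time $\tau$ the middle term is zero. Since $\tau=O(H)$, we get $|\xi_t|^2\le\delta^{-2\tau}\tau\cdot o(1/H)=o(1)$ for all $t\le\tau$.

When a new window receives its type, its total weight in the balance is
$$g=\delta^{(\Lambda+1)\ell}(1-\delta^\ell).$$
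Since $\Lambda=O(H)$, there is a constant $\gamma>0$ with $\gamma\ell/H\le g\le\ell/H$. Put $r=\min\{1/2,\gamma\kappa/8\}$. We claim that $|\xi|\le r$ at the start of each window, after the bookings have been updated. This holds for window 0.

Assume it holds for some window. During that window $\xi$ moves by $o(1)$, so $|\xi_t|\le1$ throughout. By (8) and (9), the balance $\xi'$ at its end satisfies
$$|\xi'|^2\le r^2+3r^2\ell/H+o(1/H).$$
Give the next untyped window, say window $k$, a type $i$ that attains the maximum in (7) for $\xi'$. Two bookings change, and the balance becomes
$$\xi''=\xi'-g(p_i-\bar p)-g\,\delta^{-\Lambda_0\ell}\big(\tilde p_{k-\Lambda_0}-p_{i_{k-\Lambda_0}}\big).$$
Since $\delta^{-\Lambda_0\ell}\to1$, the last term has norm at most $g\kappa/2$. Therefore
$$|\xi''|^2\le|\xi'|^2-g\kappa|\xi'|+O(H^{-2}).$$
If $|\xi'|\le r/2$, this is at most $r^2$. Otherwise,
$$|\xi''|^2\le r^2+\frac{\ell}{H}\Big(3r^2-\frac{\gamma\kappa r}{2}\Big)+o(1/H)\le r^2.$$
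This proves the claim.

*Step 5: equilibrium and outcome.* The strategies are now defined after every history, and the promises are bounded. Let $D$ be the supremum, over good histories, of the distance between the promised and the true continuation payoff. Lemma 6(i) and (ii) give $D\le\delta D$, so $D=0$. No one-shot deviation is then profitable, and the profile is a PPE.

With probability at least $1-1/H$, the first $\lfloor H^2\rfloor$ blocks are good. On this event $|\lambda_t-z_t|=o(1)$ in these blocks, and the rates form an $n^{-1/2+o(1)}$-pseudo-orbit. We split time into three parts.

- By Lemma 2(a) and (6), the blocks before $(1-\varepsilon)t_n$ contribute $(1-\rho^{1-\varepsilon})\mu+o(1)$.
- The blocks from then until $\tau\le(1+\varepsilon)t_n$ have weight at most $\rho^{1-\varepsilon}-\rho^{1+\varepsilon}+o(1)$.
- Each later window has empirical distribution within $2\varepsilon+o(1)$ of $\nu$, and the discount weights within it are asymptotically equal.

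Letting $n\to\infty$ and then $\varepsilon\to0$, the outcome tends to $(1-\rho)\mu+\rho\nu$. The space of probability measures on $[0,1]$ is compact, so the two inclusions give Hausdorff convergence. ∎

Along good histories, these equilibria use cutoffs of size $O(\ln H/\sqrt n)$. In expectation, only $O(\sqrt n\ln H)$ of the $2n$ decisions in a block differ from price taking.

## 4 Performance

Lemma 1 converts outcomes into payoffs.

**Corollary 1.** *Under the assumptions of Theorem 2, the limit set of equilibrium payoffs of a strategic user and a strategic producer is*
$$\Big\{(1-\rho)\int\Phi\,d\mu+\rho\int\Phi\,d\nu:\ \nu\in\mathcal M(K)\Big\}.$$
*It has nonempty interior whenever $\theta<\infty$.*

For the examples we use a theorem of Misiurewicz ([16]; see also [9, Chapter V]). Consider a $C^3$ unimodal interval map with negative Schwarzian derivative and a non-degenerate critical point. Suppose both branches are onto and the fixed endpoint is repelling. Then the map has an absolutely continuous invariant probability measure that has full support, has positive Lyapunov exponent, and is ergodic for every iterate.

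**Proposition 1 (An explicit market).** *Let $F$ and $G$ be uniform, $w=1$ and $\eta=2+3\sqrt3$. With no rationing or with proportional rationing, there is a non-degenerate chaotic attractor $(K,\mu)$, and $\mu$ has mean $1/2$.*

*For $\mu$-typical $\lambda_0$ and $\ln n\ll H\ll\sqrt n$, every value in $[0.4,0.6]$ is a limit of average extraction rates of PPEs. With proportional rationing, the limiting total payoff $\int(\Phi_1+\Phi_2)\,d\Pi$ can equal $\max(\Phi_1+\Phi_2)$, and it can be below 44% of this value.*

*Proof.* In the coordinate $y=2\lambda-1$, the update map is $f(y)=ay^3-(a-1)y$, with $a=1+3\sqrt3/2$. Put $y_0=\sqrt{1-1/a}$. Then $f(y_0)=0$, and the critical point $y_0/\sqrt3$ maps to $-y_0$. Small neighbourhoods of $K=[-y_0,y_0]$ are mapped onto $K$, so $K$ is an attractor.

The map $f$ exchanges the two halves of $K$, and $-f$ satisfies Misiurewicz's hypotheses on $[0,y_0]$. Averaging the resulting measure with its mirror image gives $\mu$.

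Besides the fixed point $0$, the attractor contains two cycles of period two that are mirror images of each other. Their points have product $-1/a$ and sum $\pm s$, where $s=\sqrt{1-3/a}>0.4$. Their average extraction rates are $1/2\pm s/4$.

By symmetry, the two cycles have mirror-image payoff vectors, and the fixed point has payoff vector $(1/8,1/8)$. For non-degeneracy it suffices that, on one cycle, the mean of $\Phi_2-\Phi_1$ is nonzero and the mean of $\Phi_1+\Phi_2$ is not $1/4$.

- Without rationing, these functions are $y/2$ and $(1+y^2)/4$, so both conditions hold.
- With proportional rationing, they are $y(1-|y|)/4$ and $(1-|y|)/4$. The absolute values of the cycle's points sum to $m=\sqrt{1+1/a}>1.13$. The two means are $\pm s(1-m)/8\ne0$ and $(1-m/2)/4<0.44/4$.

The remaining claims follow from Theorem 2 and the convexity of $\mathcal M(K)$. ∎

Braga et al. show that no intensity excludes Li–Yorke chaos. No intensity excludes the hypotheses of Theorem 2 either.

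**Proposition 2 (Every intensity).** *For all $\eta,w>0$, there are smooth $F,G$ with positive densities for which the market without rationing has a non-degenerate chaotic attractor.*

*Proof.* Let $q(x)=1-ax^2$, where $a\approx1.5437$ is chosen so that $a-1$ is a fixed point. The map $q$ exchanges $[1-a,a-1]$ and $[a-1,1]$, and $q^2$ satisfies Misiurewicz's hypotheses on the first interval. The intervals $U_s=(1-a-4s,1+s)$ are trapping for small $s$. Thus $[1-a,1]$ has all the properties of a chaotic attractor for $q$.

Fix a small $s$. On $\bar U_s\cap\{x\le0\}$ we have $q(x)-x\ge1/2$ and $q'\le2$. Elsewhere $q'\le0$. After conjugation by $x\mapsto-e^{-3x}$, the derivative becomes $q'(x)e^{-3(q(x)-x)}\le1/2$.

Rescale the conjugated map by an increasing affine map to an interval of length $b$ around $1/2$, and call it $h$. On this interval, define
$$\Delta(\lambda)=\frac{h(\lambda)-\lambda}{\eta\lambda(1-\lambda)}.$$
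Then $\Delta=O(b)$ and $\Delta'\le-2/\eta+O(b)$. For small $b$, we can extend $\Delta$ smoothly to $[0,1]$ with $\Delta'<0$, $\Delta(0)=1$ and $\Delta(1)=-w$. Set $F=G=(1-\Delta)/(1+w)$.

It remains to arrange non-degeneracy. The attractor contains $\lambda^*$ and two other periodic orbits $O_2,O_3$. Let $P_1,P_2,P_3$ be the three average payoff vectors. Since $(\Phi_1+w\Phi_2)'=-\Delta$, the function $\Phi_1+w\Phi_2$ has its unique minimum at $\lambda^*$. Hence $P_2-P_1$ is not parallel to $(-w,1)$.

Let $\psi$ be a smooth bump supported near one point of $O_3$. For small $\epsilon$, replace $\bar F$ by $\bar F+w\epsilon\psi'$ and $G$ by $G+\epsilon\psi'$. This leaves $h$ unchanged and adds $\epsilon\psi\cdot(-w,1)$ to $\Phi$. Of the three payoff vectors only $P_3$ moves, so they are collinear for at most one value of $\epsilon$. ∎

## 5 Robustness through Randomised Rounding

The equilibria of Theorem 2 store their plan in the low-order digits of the rate. The protocol can erase those digits. Let $1/\sigma$ be an integer. After computing (1), round the result without bias to one of the two neighbouring multiples of $\sigma$. The rounding uses public randomness that the players can neither predict nor influence.

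**Theorem 3 (Rounded rates).** *Suppose the orbit of $\lambda_0$ converges to an attractor. Let $H\to\infty$, $\sigma\to0$ and $H^2=o(\sigma\sqrt n)$. The rounded game has Nash equilibria. All their outcomes are within $o(1)$ of the outcome of the Markov chain $\lambda_{t+1}=\operatorname{round}(h(\lambda_t))$.*

A suitable $\sigma$ exists whenever $H=o(n^{1/4})$.

*Proof.* The proofs of Lemma 5 and of (3) are unchanged by the rounding. Since $\sigma\to0$, rounded pseudo-orbits still remain in $Q$.

The roundings of two numbers at distance $\beta$ differ by at most $\beta/\sigma$ in total variation. Given the past, the next equilibrium rate can therefore be coupled with the next state of the chain, except with probability $O(H/(\sigma\sqrt n))+4e^{-2H^2}$.

For fixed $k$, the two paths then agree for $kH$ blocks with probability $1-o(1)$. Later blocks have weight at most $e^{-k}$. Let $k\to\infty$. ∎

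## 6 Discussion

**Connection to known guarantees.** Our results are consistent with the bounded deviations proved in [7], because all limiting outcomes stay on the attractor. What chaos removes is a unique prediction of how MEV is divided there. The effect can also be beneficial. If $\lambda^*\in K$ and $\rho=1$, some equilibria hold the market near an unstable target.

**Selecting system parameters.** A period-three orbit does not by itself permit manipulation in the range (2), since Theorem 1 applies inside stable periodic windows. The quantity that sets the threshold in Theorem 2 is the Lyapunov exponent. By Proposition 2, a designer who does not know the tolerances cannot exclude the phenomenon by choosing a small $\eta$. Rounding requires no knowledge of them.

**Scope.** We model abstention with freshly drawn tolerances. Persistent private types, queues of delayed transactions and public identities are outside the model. Theorem 2 describes which outcomes are self-enforcing, and it does not say how players would coordinate on one. We do not claim that the exponents in $H=o(\sqrt n)$ and $H=o(n^{1/4})$ are optimal.

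## 7 Conclusion

In a large anonymous market with horizon $o(\sqrt n)$, every participant in dynamic MEV sharing is almost a price taker. Under stable dynamics this determines the outcome. On a non-degenerate chaotic attractor it does so only for the first $(\ln n)/(2\chi)$ blocks or so, after which any invariant distribution can be sustained. It remains open to describe the outcomes on degenerate attractors, for horizons beyond $\sqrt n$, and for mechanisms that update several rates at once.

## A Omitted Proofs

**Proof of Lemma 2.** Choose $s_0,M>0$ such that $|h''|\le M$ within distance $s_0$ of $K$. Write $x_t=h^t(\lambda_0)$, and let $B(x,s)$ be the closed interval of radius $s$ around $x$. It suffices to treat countably many values of $\varepsilon$.

(a) As $s\downarrow0$, the integral $\chi_s=\int\ln(|h'|+s)\,d\mu$ decreases to $\chi$. Fix $0<s\le Ms_0$ with $(1-\varepsilon)\chi_s<\chi$. By the ergodic theorem, for almost every $\lambda_0$,
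$$S_t:=\sum_{j<t}\ln(|h'(x_j)|+s)=\chi_st+o(t).$$
Let $e_t=|\lambda_t-x_t|$. While $e_t\le s/M$, we have $e_{t+1}\le(|h'(x_t)|+s)e_t+\beta$. For $t\le T=(1-\varepsilon)T_\beta$, this recursion gives
$$e_t\le\beta\sum_{k=1}^te^{S_t-S_k}\le\beta Te^{\chi_sT+o(T)}=o(1).$$
For small $\beta$, the condition $e_t\le s/M$ therefore persists by induction.

(b) We use the backward contraction argument of Pesin theory (cf. [14]). Let $(x_k)_{k\in\mathbb Z}$ be the natural extension of $(h,\mu)$. It is a stationary ergodic process with $x_{k+1}=h(x_k)$ and $x_0\sim\mu$. Fix $\epsilon\in(0,\chi/2)$, and put
$$a_k=|h'(x_{-k})|,\qquad R_k=\frac{e^{\epsilon k}}{a_1\cdots a_k},\qquad R_0=1.$$
Almost surely, $R_k=e^{-(\chi-\epsilon)k+o(k)}$ and $a_k=e^{o(k)}$. Hence, for some fixed $s>0$, the following event $E$ has positive probability: for all $k\ge1$,
$$sR_k\le\min\{s_0,e^{-(\chi-2\epsilon)k}\},\qquad MsR_k\le(1-e^{-\epsilon})a_k.$$
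On $E$ we have $|h'|\ge e^{-\epsilon}a_k$ throughout $B(x_{-k},sR_k)$. The image of this interval therefore contains $B(x_{-k+1},sR_{k-1})$.

Almost surely, the times $t$ at which the shifted process lies in $E$ have a positive limiting density. For small $\beta$, one such time lies in $[T,(1+\epsilon)T]$, where $T=\ln(1/\beta)/(\chi-2\epsilon)$. At that time,
$$h^t(B(x_0,\beta))\supset B(x_t,s).$$

Now $x_t\in h^i(I)$ for some $i<d$. By uniform continuity, $B(x_t,s)$ contains $h^i(A)$ for an interval $A\subset I$ whose length is bounded below in terms of $s$. By (4), a bounded number of further steps covers $I$.

Taking $\epsilon$ small gives $\tau\le(1+\varepsilon)T_\beta$. Since $h^d(I)=I$, we may add multiples of $d$ to ensure $\tau\ge(1-\varepsilon)T_\beta$ as well. The conclusion depends only on $x_0$, so it holds $\mu$-almost everywhere. ∎

**Proof of Lemma 3.** We follow the interval-trimming idea behind Blokh's specification theorem [6, 19]. By ergodic decomposition, there is $k$ such that each $\nu_i$ is within $\varepsilon/3$ of an average of $k$ ergodic measures, with repetitions allowed. Every orbit in $K$ enters $I$, so each of these measures has a generic point in $I$. Fix $i$, and call the points $x_1,\dots,x_k$.

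Choose $s\le|I|/3$ so that points within distance $s$ stay within $\varepsilon/3$ for $d$ steps. Put $f=h^d$ and $T=T(s)$, and let $m$ be large. Start from the left third of $I$ if $b=0$, and from the right third if $b=1$. Apply $f$ a total of $T$ times to reach $I$. Then, for each $x_j$ in turn, do the following.

1. Pass to a closed subinterval of length $s$ that contains $x_j$.
2. Apply $f$ a total of $m$ times. Whenever the image is longer than $s$, cut it to length $s$, keeping the current iterate of $x_j$.
3. Apply $f$ another $T$ times.

After the second step, the interval is a forward image of an interval of length $s$. By (4), the third step returns it to $I$.

We obtain a chain of closed intervals that ends in $I$, each contained in the $f$-image of its predecessor. Pulling back along the chain gives a closed interval $J_{i,b}$ inside the starting third. Its points follow the chain, and
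$$h^\ell(J_{i,b})=I,\qquad \ell=d\big(T+k(m+T)\big).$$
Each orbit from $J_{i,b}$ follows the orbit of each $x_j$ within $\varepsilon/3$ for $dm$ steps. As $m\to\infty$, these segments equidistribute, and the remaining steps form a vanishing fraction of the window. One large $m$ works for all $i$ and $b$. ∎

**Proof of Lemma 5.** There are countably many public histories. Assign to each a pair $(q_1,q_2)\in[0,1]^2$, meaning that a strategic player on side $a$ participates when her margin is in the top $q_a$ fraction of its distribution. These assignments form a compact convex set in the product topology. By discounting, continuation payoffs are continuous on this set.

Among participation rules with a given probability, a cutoff is optimal. Suppose a player changes her probability to $q$ at a single history. Her payoff from that history on is jointly continuous in $q$ and the assignment. It is also concave in $q$. Indeed, the current payoff is a nonnegative multiple of the integral of a decreasing quantile function, and the continuation payoff is affine.

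The Kakutani–Fan–Glicksberg theorem gives an assignment with no profitable one-shot deviation. By the one-shot deviation principle, it is a PPE. ∎
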